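# Two-stage empirical likelihood over neighborhoods of arbitrary size

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-stage adjusted exponentially tilted empirical likelihood (TETEL) of Shi et al. (2011) pools a voxel with its nearest neighbors through weights learned from the same data, and its ratio statistic is asymptotically chi-square. This paper extends that theorem to neighborhoods of arbitrary size and locates its boundary. Let $\kappa_n$ be the effective number of pooled voxels and $C_n$ the scale of the weights. If $\kappa_n=o(C_n^2)$, the estimator is normal at the rate $\sqrt{n\kappa_n}$ and the chi-square limit holds. At the order $C_n^2$ the limit is an explicit inflated law, and beyond it the statistic diverges in just-identified models. We then remove the restriction on $\kappa_n$ by leaving each subject out of its own weights. The resulting procedure has the limit laws of an oracle that knows the edges of the image. It needs only moments of some order above two, allows spatial dependence, and works under a separation condition whose constant cannot be lowered in general.

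## 1. Introduction

Longitudinal imaging studies typically record many voxels on a moderate number of subjects. When the parameter of interest is constant over a region, pooling the region can greatly improve precision. Its edges are unknown, however, so the data must decide which voxels to pool, and this decision can distort the subsequent test.

Several methods address this problem. Polzehl and Spokoiny (2006) developed adaptive weights for local likelihood, and Li et al. (2011, 2013) adapted them to multi-subject and longitudinal images. Zhu, Fan and Kong (2014) studied a linear model with a diverging number of voxels, using a weight scale that dominates the logarithm of that number. Outside imaging, Shen, Liu and Xie (2020) proved an oracle property for similarity-weighted fusion of independent studies. Dzemski and Okui (2021) treated clustered panels with some misclassified units, and Guerre and Wang (2026) studied the aggregation of many estimators with estimated precision weights.

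The closest work is Shi et al. (2011), which builds on Qin and Lawless (1994), Schennach (2007) and Chen, Variyath and Abraham (2008). Their Theorem 2.2 gives $\sqrt n$-normality of the TETEL estimator and a chi-square limit for its ratio statistic. It has two limitations. First, it concerns only the nearest neighbors of a voxel, so pooling improves the variance by at most a constant factor. Second, it does not say how small a jump at an edge can be, which is the central question when many voxels lie across the edge.

We address the first limitation by analyzing the same procedure on arbitrary neighborhoods. The weights pull every neighbor toward the noise at the central voxel. This pull has relative size $1/C_n$ and does not average out. Theorem 2.1 shows that the chi-square limit survives when $\kappa_n=o(C_n^2)$ and describes its failure past that point. For the scale recommended by Shi et al., the boundary is $\kappa_n\asymp\log^2 n$.

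We address the second limitation, and remove this boundary, with leave-one-subject-out weights. Theorem 2.2 gives oracle inference with no upper bound on $\kappa_n$ inside a homogeneous region. When the two sides of an edge have comparable sizes, jumps slightly larger than $\sqrt{\log\kappa_n}$ standard errors suffice as $\kappa_n\to\infty$. Both theorems cover nonlinear, overidentified equations and subjects that are not identically distributed.

Section 2 describes the procedures and states the theorems. Section 3 examines their sharpness for Gaussian images, and Section 4 discusses what remains open. The Appendix contains the assumptions and proofs.

## 2. Model and methods

### 2.1. Estimating equations on a neighborhood

There are $n$ independent subjects. Label the voxel of interest $0$, and let $\mathcal N$ be any finite set of voxels containing it. The set $\mathcal N$, the parameters and the distributions may all depend on $n$. At voxel $k$, subject $i$ has data $\mathbf z_i(k)$ and an estimating function $g_{ik}(\theta)=g(\mathbf z_i(k),\theta)\in\mathbb R^r$. The true value $\theta_k\in\Theta\subset\mathbb R^p$ satisfies

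$$Eg_{ik}(\theta_k)=0,\qquad i=1,\dots,n,$$

where $r\ge p$ are fixed. Write

$$\mu_k(\theta)=n^{-1}\sum_iEg_{ik}(\theta),\qquad V_k(\theta)=n^{-1}\sum_i\operatorname{Cov}g_{ik}(\theta).$$

Put $D_k=\partial\mu_k(\theta_k)\in\mathbb R^{r\times p}$, $V_k=V_k(\theta_k)$ and $\Sigma_k=(D_k^\top V_k^{-1}D_k)^{-1}$.

The neighborhood splits into the unknown sets $S=\{k:\theta_k=\theta_0\}$ and $T=\mathcal N\setminus S$. Let $s=|S|$. The *effective number of voxels* is a sequence $\kappa_n\ge1$ that normalizes the average over $S$:

$$\xi_i=\frac{\sqrt{\kappa_n}}s\sum_{k\in S}g_{ik}(\theta_0),\qquad \frac1n\sum_i\operatorname{Cov}\xi_i\to V>0,\qquad \frac1s\sum_{k\in S}D_k\to D.\tag{2.1}$$

One takes $\kappa_n=s$ for independent voxels and $\kappa_n=1$ for a fixed neighborhood. Long-range dependence gives intermediate values. Set $\Sigma=(D^\top V^{-1}D)^{-1}$.

The jump at $k\in T$, measured in standard errors, is

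$$\delta(k)=\{n\,\mu_k(\theta_0)^\top V_k(\theta_0)^{-1}\mu_k(\theta_0)\}^{1/2}.$$

Throughout, $\delta_n$ is a lower bound for these jumps. It is arbitrary if $T$ is empty.

Assumptions (A1)–(A3) in the Appendix require smoothness, identification, moments of an order $q>2$, and a Lindeberg condition for the $\xi_i$. They imply $\delta(k)\asymp\sqrt n|\theta_k-\theta_0|$. Assumption (A4) bounds the sums of spatial covariances within $S$ by a multiple of $s/\kappa_n$. Spatial dependence involving $T$ is unrestricted.

### 2.2. Adjusted exponentially tilted empirical likelihood

Given $x_1,\dots,x_n\in\mathbb R^r$, let $a_n=\max(1,\log(n)/2)$ and $x_{n+1}=-(a_n/n)\sum_{i\le n}x_i$. Let $\hat p$ minimize $\sum p_i\log p_i$ over probability vectors with $\sum_{i\le n+1}p_ix_i=0$. A strictly positive feasible vector always exists, so $\hat p$ is strictly positive. Define

$$Q(x_1,\dots,x_n)=-2\sum_{i=1}^{n+1}\log\{(n+1)\hat p_i\}\ge0.$$

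This is $2(n+1)$ times the criterion of Shi et al. It is unchanged when all $x_i$ are multiplied by the same positive number.

For weights $\omega_{ik}\in[0,1]$, let $Q(\theta)$ be its value at

$$x_i=\sum_{k\in\mathcal N}\omega_{ik}\,g_{ik}(\theta).\tag{2.2}$$

The estimator is any measurable $\hat\theta$ with $Q(\hat\theta)\le\inf_\Theta Q+1/n$. For $H_0:R\theta_0=\mathbf b_0$, where $R$ is a fixed matrix of full row rank $c_0$, the ratio statistic is

$$LR=\inf_{R\theta=\mathbf b_0}Q(\theta)-\inf_\Theta Q(\theta).$$

The *oracle* uses $\omega_{ik}=1\{k\in S\}$.

### 2.3. The two-stage procedure on large neighborhoods

Stage 1 computes the criterion $Q_k$ and estimator $\hat\theta_k$ from voxel $k$ alone. Stage 2 uses (2.2) with

$$\omega_{ik}=\omega_k=\exp(-L_k/C_n),\qquad L_k=Q_0(\hat\theta_k)-\inf Q_0,$$

and produces $\hat\theta_{\rm Tetel}$ and $LR_{\rm Tetel}$. We allow any $C_n\to\infty$ with $C_n=n^{o(1)}$. This includes the choice $C_n\asymp\log n$ of Shi et al.

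The effect of estimating the weights is described by

$$\Gamma_n=s^{-1}\sum_{k\in S}D_k\Sigma_k,\qquad J_n=\Sigma D^\top V^{-1}\Gamma_n,\qquad \Omega_n=J_n\Sigma_0^{-1}J_n^\top.$$

**Theorem 2.1.** *Assume (A1)–(A3), $|T|=O(s)$ and $\delta_n^2/(C_n\log C_n)\to\infty$. Assume also that $q>3$ or $|T|\le n^{o(1)}$. For parts (b) and (c), assume further (A4) and $\Omega_n\to\Omega$.*

*(a) If $\kappa_n/C_n^2\to0$, then $\sqrt{n\kappa_n}(\hat\theta_{\rm Tetel}-\theta_0)\Rightarrow N(0,\Sigma)$. Under $H_0$, $LR_{\rm Tetel}\Rightarrow\chi^2(c_0)$.*

*(b) If $\kappa_n/C_n^2\to\tau\in(0,\infty)$, then $\sqrt{n\kappa_n}(\hat\theta_{\rm Tetel}-\theta_0)\Rightarrow N(0,\Sigma+4\tau\Omega)$. Under $H_0$,*

$$LR_{\rm Tetel}\Rightarrow\sum_{j=1}^{c_0}(1+4\tau\lambda_j)N_j^2,$$

*where the $N_j$ are independent standard normal variables and the $\lambda_j$ are the eigenvalues of $(R\Sigma R^\top)^{-1}R\Omega R^\top$.*

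*(c) If $\kappa_n/C_n^2\to\infty$ and $r=p$, then $C_n\sqrt n(\hat\theta_{\rm Tetel}-\theta_0)\Rightarrow N(0,4\Omega)$. Under $H_0$, if $R\Omega R^\top\ne0$, then $LR_{\rm Tetel}\to\infty$ in probability.*

For a fixed neighborhood and fixed parameters, we have $\kappa_n=1$ and $\delta_n^2\asymp n$. Part (a) then gives the conclusions of Shi et al. (2011, Theorem 2.2), under the regularity conditions stated here.

If $D_k$ is the same for all $k\in S$, then $J_n=s^{-1}\sum_S\Sigma_k+o(1)$, so $\Omega$ is positive definite. This is the case for linear generalized estimating equations with a common design and working covariance.

Whenever $r=p$ and $R\Omega R^\top\ne0$, applying the theorem along subsequences shows that, under $H_0$,

$$LR_{\rm Tetel}\Rightarrow\chi^2(c_0)\quad\text{if and only if}\quad\kappa_n=o(C_n^2).$$

For $r>p$, part (b) shows that $o(C_n^2)$ cannot be replaced by $O(C_n^2)$.

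### 2.4. A leave-one-subject-out procedure

A weight that is independent of $g_{ik}(\theta_0)$ preserves its zero mean. The same observation underlies jackknife instrumental variables [Angrist, Imbens and Krueger (1999)]. We combine it with Le Cam's rounding of a preliminary estimator [van der Vaart (1998), Section 5.7] and with truncation in the spirit of Catoni (2012).

Stage 1 computes $\hat\theta_0$ and rounds it to a nearest point $\theta^\circ$ of $\Theta\cap n^{-1/2}\mathbb Z^p$. Stage 2 sets

$$\psi_{jk}=\frac{g_{jk}(\theta^\circ)}{\sqrt n}\min\Big\{1,\frac{t_n}{|g_{jk}(\theta^\circ)|}\Big\},\qquad \Psi_{ik}=\sum_{j\ne i}\psi_{jk},\qquad \omega_{ik}=\Big(1-\frac{|\Psi_{ik}|}{B_n}\Big)_+ .$$

Substitution in (2.2) gives $Q_{\rm Loo}$, $\hat\theta_{\rm Loo}$ and $LR_{\rm Loo}$. Truncation enters only the weights. Computing all the weights takes $O(n|\mathcal N|)$ operations and requires no refitting.

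The tuning constants must satisfy

$$\beta_n:=1+\sqrt n\,t_n^{1-q}=o(B_n),\qquad B_n=o(\delta_n),\qquad t_n\delta_n=o(\sqrt n).\tag{2.3}$$

Such constants exist whenever $\delta_n\to\infty$ and $\delta_n=o(\sqrt n)$. Take $t_n=(\sqrt n/\delta_n)^a$ with $1/(q-1)<a<1$, and $B_n=\sqrt{\beta_n\delta_n}$. If $\delta_n^2\asymp\log n$, the choice $t_n=\sqrt n/\log n$ and $B_n=(\log n)^{1/4}$ works for every $q>2$.

**Theorem 2.2.** *Assume (A1)–(A4) and (2.3). Suppose that for some $\gamma>0$,*

$$\delta_n^2\ge(2+\gamma)\log\Lambda_n,\qquad \Lambda_n=\max\{1,\sqrt{\kappa_n}\,|T|/s\}.\tag{2.4}$$

*Then the following statements hold.*

*(a) $\sqrt{n\kappa_n}(\hat\theta_{\rm Loo}-\theta_0)\Rightarrow N(0,\Sigma)$, and $\hat\theta_{\rm Loo}$ differs from the oracle estimator by $o_p\{(n\kappa_n)^{-1/2}\}$.*

*(b) Under $H_0$, $LR_{\rm Loo}\Rightarrow\chi^2(c_0)$. If $\sqrt{n\kappa_n}(R\theta_0-\mathbf b_0)\to u$, the limit is noncentral $\chi^2(c_0)$ with noncentrality $u^\top(R\Sigma R^\top)^{-1}u$.*

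*(c) If $r>p$, then $\inf_\Theta Q_{\rm Loo}\Rightarrow\chi^2(r-p)$.*

Inside a homogeneous region, (2.4) is vacuous and $\kappa_n$ may grow at any rate. With jumps $|\theta_k-\theta_0|$ bounded away from zero, every sequence with $\log\Lambda_n=o(n)$ is allowed, although only $q$ moments exist. When $|T|\asymp s$, Theorem 2.1(a) requires $\delta_n^2\gg\sqrt{\kappa_n}$, whereas Theorem 2.2 requires only $\delta_n^2$ of order $\log\kappa_n$. The test needs no estimate of $\kappa_n$ or of the spatial covariance.

## 3. Sharpness for Gaussian images

Let the $y_{ik}\sim N(\theta_k,1)$ be independent, with $g_{ik}(\theta)=y_{ik}-\theta$, $\Theta=[-1,1]$ and $|\theta_k|\le1/2$. Then (A1)–(A4) hold with $\kappa_n=s$ and $\Sigma=\Omega=1$, and $\delta(k)=\sqrt n|\theta_k-\theta_0|$. The limit in Theorem 2.1(b) is $(1+4\tau)\chi^2(1)$. At $\tau=1$, a nominal 5% TETEL test has limiting size about 0.38, even on a constant image.

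The next result limits every procedure. Let $m=|\mathcal N|-1\to\infty$, with $\log m=o(n)$.

**Proposition 3.1.** *(a) Fix $\gamma\in(0,2)$. Consider the images with $s=2$ and $\delta(k)^2\ge(2-\gamma)\log m$ on $T$. No estimator satisfies $\sqrt{2n}(\hat\theta-\theta_0)\Rightarrow N(0,1)$ along all sequences of such images.*

*(b) There is an absolute constant $c_*>0$ with the following property. Over the images with $m/3\le s\le2m/3$ and $\delta(k)^2\ge c_*\log m$ on $T$, every estimator satisfies*

$$\liminf_n\ \sup\ \Pr\{\sqrt n|\hat\theta-\theta_0|\ge m^{-1/4}/2\}\ge1/2.$$

In part (a), $\log\Lambda_n\sim\log m$, so the constant 2 in (2.4) cannot be lowered in general. In part (b), $\Lambda_n\asymp\sqrt{\kappa_n}$, and the oracle error is of the smaller order $(nm)^{-1/2}$. Hence the term $\log\kappa_n$ in (2.4) is also necessary, up to a constant factor.

## 4. Discussion

The chi-square calibration of TETEL extends to large neighborhoods as long as the effective number of voxels is $o(C_n^2)$. Leaving each subject out of its own weights removes this restriction and gives the oracle rate at the smallest possible order of separation.

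Several questions remain. Theorem 2.1(c) does not cover overidentified models. Proposition 3.1(b) identifies the order, but not the constant, of the necessary separation at a balanced edge. The results are asymptotic and concern one voxel at a time, with a parameter that is exactly constant on $S$. Smoothly varying parameters, family-wise error control and finite-sample tuning need further study.

## Appendix: Assumptions and proofs

### A.1. Assumptions

The letters $c$ and $K$ denote positive constants that do not depend on $n$, $i$ or $k$. Their values may change between occurrences.

**(A1)** The set $\Theta$ is fixed, compact and convex, and contains the ball of radius $c$ about each $\theta_k$. Each $g_{ik}$ is differentiable. There are variables $F_{ik}$, depending only on subject $i$, with $EF_{ik}^q\le K$ for a fixed $q>2$, such that on $\Theta$

$$|g_{ik}|\le F_{ik},\qquad\|\partial g_{ik}\|\le F_{ik},\qquad\|\partial g_{ik}(\theta)-\partial g_{ik}(\theta')\|\le F_{ik}|\theta-\theta'|.$$

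**(A2)** For all $k$ and $\theta$, $|\mu_k(\theta)|\ge c|\theta-\theta_k|$. The eigenvalues of $V_k(\theta_k)$ and $V_k(\theta_0)$ are at least $c$.

**(A3)** For all $\theta$, $|s^{-1}\sum_S\mu_k(\theta)|\ge c|\theta-\theta_0|$. The limits (2.1) hold, and $n^{-1}\sum_iE|\xi_i|^21\{|\xi_i|>\varepsilon\sqrt n\}\to0$ for each $\varepsilon>0$.

**(A4)** For all $i$ and all $k\in S$,

$$\sum_{l\in S}\|\operatorname{Cov}(g_{ik}(\theta_0),g_{il}(\theta_0))\|\le Ks/\kappa_n.$$

For bounded $\kappa_n$, both (A4) and the Lindeberg condition follow from (A1).

We use two standard inequalities for independent centered variables $W_i$. The inequality of von Bahr and Esseen (1965) is $E|\sum W_i|^\nu\le2\sum E|W_i|^\nu$ for $1\le\nu\le2$. Bernstein's inequality is $\Pr(\sum W_i\ge x)\le\exp\{-x^2/(2\sigma^2+2bx/3)\}$ when $|W_i|\le b$ and $\sum EW_i^2\le\sigma^2$.

### A.2. Expansion of the criterion

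The first two lemmas are deterministic forms of familiar empirical likelihood arguments [compare Newey and Smith (2004)]. We need them in a form that is uniform over voxels.

**Lemma A.1.** *Let $X=\sum_{i\le n}x_i$, $n\ge2$ and $a_n/\sqrt n\le\varepsilon\le1$.*

*(i) If $\sum_{i\le n}|x_i|^2\le v^2$ and $\max_{i\le n}|x_i|\le\varepsilon v$, then $Q\ge\frac1{16}\min(|X|/v,1/\varepsilon)^2$.*

*(ii) Along a sequence, suppose that $\hat V=\sum_{i\le n}x_ix_i^\top$ and $\hat V^{-1}$ are bounded, $\max_{i\le n}|x_i|=O(\varepsilon)$, and $\varepsilon(1+|X|)\to0$. Then $Q=X^\top\hat V^{-1}X+o(|X|^2)$.*

*Proof.* If $X=0$, then $Q=0$. Assume $X\ne0$.

(i) We have $|x_{n+1}|\le a_nv/\sqrt n\le\varepsilon v$. Put $y=\frac18\min(|X|/v,1/\varepsilon)$ and $\lambda=yX/(v|X|)$, so that $|\lambda^\top x_i|\le1/8$. Since $\sum\hat p_i(1+\lambda^\top x_i)=1$, the arithmetic–geometric mean inequality gives

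$$Q\ge2\sum_{i\le n+1}\log(1+\lambda^\top x_i)\ge2\Big(1-\frac{a_n}n\Big)\frac{y|X|}v-4y^2\ge4y^2.$$

Here we used $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, and $a_n/n\le1/2$.

(ii) Now $|x_{n+1}|=O(\varepsilon)$. Let $f(t)=\sum_{i\le n+1}(e^{t^\top x_i}-1)$. For each fixed $A$, uniformly on $|t|\le A|X|$,

$$f(t)=t^\top X+\tfrac12t^\top\hat Vt+o(|X|^2).$$

By convexity, $f$ has a global minimizer $\hat t=-\hat V^{-1}X+o(|X|)$. The probabilities proportional to $e^{\hat t^\top x_i}$ are feasible, and by Gibbs' inequality they equal $\hat p_i$. Therefore

$$Q=-2(1-a_n/n)\hat t^\top X+2(n+1)\log\{1+f(\hat t)/(n+1)\}.$$

Since $|X|^2/n\to0$, the claim follows. ∎

**Lemma A.2.** *Let $M_n\ge1$, $\varepsilon_n\ge a_n/\sqrt n$ and $M_n\varepsilon_n\to0$. Let $x_i(h)$ be defined on sets $\mathcal H_n\subset\mathbb R^p$ that, for every $A$, eventually contain $\{|h|\le AM_n\}$. Put $X(h)=\sum_{i\le n}x_i(h)$. Suppose that $\tilde D_n$, $\tilde V_n$ and $\tilde V_n^{-1}$ are bounded, and that*

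- *(L1) $\sum x_i(0)x_i(0)^\top-\tilde V_n\to0$, $\max|x_i(0)|\le\varepsilon_n$ and $|X(0)|=O(M_n)$;*
- *(L2) $|x_i(h)-x_i(0)|\le l_i|h|/\sqrt n$, where $\sum l_i^2\le K$ and $\max l_i\le\varepsilon_n$;*
- *(L3) $|X(h)-X(0)|\ge c|h|$ on $\mathcal H_n$, and $X(h)=X(0)+\tilde D_nh+o(M_n)$ uniformly for $h=O(M_n)$.*

*Let $Q^*(h)=(X(0)+\tilde D_nh)^\top\tilde V_n^{-1}(X(0)+\tilde D_nh)$. Then:*

*(i) $Q(h)=Q^*(h)+o(M_n^2)$ uniformly for $h=O(M_n)$.*

*(ii) $Q(h)\ge c'\min(|h|,1/\varepsilon_n)^2$ whenever $|h|\ge2|X(0)|/c$, for a constant $c'>0$.*

*(iii) On any affine subspace at distance $O(M_n)$ from $0$, the infima of $Q$ and $Q^*$ differ by $o(M_n^2)$. Every $1/n$-minimizer of $Q$ is within $o(M_n)$ of the minimizer of $Q^*$.*

*Proof.* For $h=O(M_n)$, we have $\sum|x_i(h)-x_i(0)|^2=O(M_n^2/n)\to0$ and $\max|x_i(h)|=O(\varepsilon_n)$. Thus Lemma A.1(ii) gives (i).

For (ii), apply Lemma A.1(i) with $v=K(1+|h|/\sqrt n)$. Use $|X(h)|\ge c|h|/2$ and $\sqrt n\ge1/\varepsilon_n$.

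By (i), each infimum in (iii) is $O(M_n^2)$. By (ii), all near-minimizers then lie in $\{|h|\le AM_n\}$ for a large fixed $A$. Finally, (L3) makes $Q^*$ uniformly strongly convex, so (i) implies (iii). ∎

The lemma applies to every sequence of voxels and sample points that satisfies its hypotheses. Its remainders are therefore uniform over such choices. If the hypotheses hold in probability with $M_n=1$, so do the conclusions: let $\varepsilon_n$ decrease slowly enough and restrict to events of probability arbitrarily close to one.

**Lemma A.3.** *Let $f_i$ be independent functions with envelopes as in (A1), and put $\mu=n^{-1}\sum Ef_i$. Suppose that $\mu(\theta_*)=0$ and $|\mu(\theta)|\ge c|\theta-\theta_*|$. Let $0<\varepsilon<\min(1,c/2)$ and $\rho>0$. Outside an event of probability at most $K\varepsilon^{-p-2}/n$, the function $X(h)=\rho n^{-1}\sum f_i(\theta_*+h/\rho)$ satisfies*

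$$|X(h)-X(0)|\ge c|h|/2,\qquad|X(h)-X(0)-\partial\mu(\theta_*)h|\le\varepsilon|h|+K|h|^2/\rho$$

*throughout its domain.*

*Proof.* Outside an event of probability $K/n$, the function $n^{-1}\sum\partial f_i-\partial\mu$ has Lipschitz constant at most $K$. Apply Chebyshev's inequality on a net with $K\varepsilon^{-p}$ points. It follows that this function is uniformly at most $\varepsilon$, outside an event of the stated probability. Integration along segments gives $|X(h)-X(0)-\rho\mu(\theta_*+h/\rho)|\le\varepsilon|h|$, and both claims follow. ∎

For general weights, define

$$e_{ik}=\omega_{ik}-1\{k\in S\},\qquad \bar e_i=\frac1s\sum_{k\in\mathcal N}|e_{ik}|F_{ik},\qquad\zeta_i=\frac{\sqrt{\kappa_n}}s\sum_{k\in\mathcal N}e_{ik}g_{ik}(\theta_0).$$

Put $\bar\xi=n^{-1/2}\sum\xi_i$ and $\bar\zeta=n^{-1/2}\sum\zeta_i$.

**Lemma A.4.** *Assume (A1)–(A3) and*

$$n^{-1}\sum\bar e_i^2=o_p(1),\qquad n^{-1}\sum|\zeta_i|^2=o_p(1),\qquad\bar\zeta=O_p(1).\tag{A.1}$$

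*Then, with $X=\bar\xi+\bar\zeta$,*

$$\hat h:=\sqrt{n\kappa_n}(\hat\theta-\theta_0)=-\Sigma D^\top V^{-1}X+o_p(1),$$

$$\inf Q=X^\top(V^{-1}-V^{-1}D\Sigma D^\top V^{-1})X+o_p(1).$$

*If $\sqrt{n\kappa_n}(R\theta_0-\mathbf b_0)\to u$, then*

$$LR=(R\hat h+u)^\top(R\Sigma R^\top)^{-1}(R\hat h+u)+o_p(1).$$

*Proof.* For any sequence $\rho\ge\sqrt n$, set

$$x_i(h)=\frac\rho{ns}\sum_k\omega_{ik}g_{ik}(\theta_0+h/\rho).\tag{A.2}$$

The variables $\bar F_i=s^{-1}\sum_SF_{ik}$ have bounded $q$th moments. Hence (L2) holds in probability with $l_i=(\bar F_i+\bar e_i)/\sqrt n$.

Apply Lemma A.3 to $f_i=s^{-1}\sum_Sg_{ik}$. Replacing the oracle weights by $\omega_{ik}$ changes $X(h)-X(0)$ by at most $|h|\,n^{-1}\sum\bar e_i$. Thus (L3) holds in probability with $\tilde D_n=D$. So far, only the first condition in (A.1) has been used.

Now take $\rho=\sqrt{n\kappa_n}$, so that $x_i(0)=(\xi_i+\zeta_i)/\sqrt n$. The Lindeberg condition gives $\bar\xi\Rightarrow N(0,V)$, $n^{-1}\sum\xi_i\xi_i^\top\to_pV$ and $\max|\xi_i|=o_p(\sqrt n)$. Together with (A.1), this proves (L1) with $M_n=1$. Apply Lemma A.2(iii) and minimize the quadratic. ∎

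### A.3. Proof of Theorem 2.1

We may assume $q\le4$.

**Step 1: Stage 1, uniformly over voxels.** Let

$$Z_k=n^{-1/2}\sum_ig_{ik}(\theta_k),\qquad Z_k'=n^{-1/2}\sum_ig_{ik}(\theta_k)1\{F_{ik}\le\sqrt n\},$$

and put $U_k=-\Sigma_kD_k^\top V_k^{-1}Z_k'$. By (A1), both $|EZ_k'|$ and $E|Z_k-Z_k'|^2$ are at most $Kn^{1-q/2}$. By Bernstein's inequality, each moment of $Z_k'$ is bounded uniformly in $n$ and $k$.

Take $\varepsilon_n=n^{-\eta}$ for a small $\eta\in(0,1/2)$. Let $G_k$ be the event on which all of the following hold:

- $\max_iF_{ik}\le\varepsilon_n\sqrt n$ and $n^{-1}\sum_i(F_{ik}^2-EF_{ik}^2)\le1$;
- $\|n^{-1}\sum_ig_{ik}(\theta_k)g_{ik}(\theta_k)^\top-V_k\|\le\varepsilon_n$;
- the conclusions of Lemma A.3 hold for $f_i=g_{ik}$, $\rho=\sqrt n$ and $\varepsilon=\varepsilon_n$;
- $|Z_k'|\le\varepsilon_n^{-1/2}$.

The Markov and von Bahr–Esseen inequalities, with Lemma A.3, give

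$$\Pr(G_k^c)\le\pi_n:=Kn^{1-q/2}\varepsilon_n^{-p-4}.$$

Choose $\eta$ so small that $\pi_n=O(n^{-\eta})$ and, if $q>3$, also $\sqrt n\,\pi_n=O(n^{-\eta})$.

On $G_k$ we have $Z_k=Z_k'$. Lemma A.2, with $x_i(h)=n^{-1/2}g_{ik}(\theta_k+h/\sqrt n)$ and $M_n=1+|Z_k'|$, gives

$$|\sqrt n(\hat\theta_k-\theta_k)-U_k|\le o(1)(1+|Z_k'|)\quad\text{on }G_k.\tag{A.3}$$

Here and in Step 2, $o(1)$ is deterministic and uniform in $k$.

**Step 2: Weights in $S$.** Define

$$\tilde L_k=(U_k-U_0)^\top\Sigma_0^{-1}(U_k-U_0),\qquad Y_k=\Big|n^{-1/2}\sum_ig_{ik}(\theta_0)\Big|+\Big(n^{-1}\sum_iF_{ik}^2\Big)^{1/2}.$$

Each moment of $\tilde L_k$ is bounded, and $EY_k^2\le K$ for $k\in S$.

Let $k\in S$. On $G_0\cap G_k$, apply Lemma A.2 at voxel $0$ with $M_n=1+|Z_0'|+|Z_k'|$. With (A.3), it gives $|L_k-\tilde L_k|\le o(1)M_n^2$. Since $|C_n(1-\omega_k)-L_k|\le L_k^2/(2C_n)$,

$$|C_n(1-\omega_k)-\tilde L_k|\le o(1)(1+|Z_0'|+|Z_k'|)^4\quad\text{on }G_0\cap G_k.$$

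The left side is always at most $C_n+\tilde L_k$, and Hölder's inequality gives

$$E(C_n+\tilde L_k)Y_k1_{G_k^c}\le K(C_n\pi_n^{1/2}+\pi_n^{1/4})\to0.$$

Taking expectations on $G_0$ and using $\Pr(G_0)\to1$, we obtain

$$s^{-1}\sum_S|C_n(1-\omega_k)-\tilde L_k|Y_k=o_p(1),\qquad s^{-1}\sum_S\tilde L_kY_k=O_p(1).\tag{A.4}$$

**Step 3: Weights in $T$.** We show that

$$C_ns^{-1}\sum_T\omega_kY_k=o_p(1).\tag{A.5}$$

Put $\Delta_k=\sqrt n|\theta_k-\theta_0|$, so that $c\delta_n\le\Delta_k\le K\sqrt n$. Work on $G_0\cap\{|Z_0|\le\sqrt{C_n}\}$, whose probability tends to one. On this event, $\inf Q_0\le KC_n$. On $G_k$, we have $Y_k\le K(|Z_k'|+\Delta_k)$. Fix a small $c_1>0$ and consider three cases.

First, suppose that $G_k$ holds and $|Z_k'|\le c_1\Delta_k$. By (A.3), $\sqrt n|\hat\theta_k-\theta_0|\ge\Delta_k/2$. Lemma A.2(ii) at voxel $0$ gives

$$C_n\omega_kY_k\le KC_n\Delta_k\exp\{-c\min(\Delta_k^2,n^{2\eta})/C_n\}.$$

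This tends to zero uniformly, because $\delta_n^2\gg C_n\log C_n$ and $C_n=n^{o(1)}$.

Second, on $G_k\cap\{|Z_k'|>c_1\Delta_k\}$, the expected contribution of $C_nY_k$ is at most $KC_n/\delta_n^2\to0$. This uses the bounded third moment of $Z_k'$.

Third, consider $G_k^c$. If $|T|\le n^{o(1)}$, then with probability tending to one this case occurs for no $k\in T$. If $q>3$, center the sum in $Y_k$ and use $|\mu_k(\theta_0)|\le K$ to get

$$C_nEY_k1_{G_k^c}\le KC_n(\sqrt n\,\pi_n+\pi_n^{1/2})\to0.$$

Since $|T|=O(s)$, these bounds prove (A.5).

**Step 4: Part (a).** Write $e_k=e_{ik}$. By (A.4) and (A.5), $s^{-1}\sum_{\mathcal N}|e_k|Y_k=O_p(1/C_n)$. Minkowski's inequality gives

$$\Big(n^{-1}\sum\bar e_i^2\Big)^{1/2}=O_p(1/C_n),\qquad\Big(n^{-1}\sum|\zeta_i|^2\Big)^{1/2}+|\bar\zeta|=O_p(\sqrt{\kappa_n}/C_n).\tag{A.6}$$

If $\kappa_n=o(C_n^2)$, Lemma A.4 applies with $\bar\zeta=o_p(1)$. This proves (a).

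**Step 5: The leading effect of the weights.** Now let $\kappa_n\to\infty$ and assume (A4). We claim that

$$\frac{C_n^2}{n\kappa_n}\sum_i|\zeta_i|^2=o_p(1),\qquad\frac{C_n}{\sqrt{\kappa_n}}\,\bar\zeta=-2\Gamma_n\Sigma_0^{-1}U_0+o_p(1).\tag{A.7}$$

By (A.4), (A.5) and Minkowski's inequality, we may replace $C_ne_k$ by $-\tilde L_k1\{k\in S\}$ in both statements.

The first expression then becomes

$$s^{-2}\sum_{k,l\in S}\tilde L_k\tilde L_l\hat v_{kl},\qquad\hat v_{kl}=n^{-1}\sum_ig_{ik}(\theta_0)^\top g_{il}(\theta_0).$$

By the von Bahr–Esseen inequality, $\hat v_{kl}-E\hat v_{kl}\to0$ in $L^{q/2}$, uniformly in $k$ and $l$. By (A4), $s^{-2}\sum_{k,l}|E\hat v_{kl}|\le K/\kappa_n$. Hölder's inequality now shows that the expression tends to zero in $L^1$.

The second expression becomes $-s^{-1}\sum_S\tilde L_kZ_k$, and we may replace $Z_k$ by $Z_k'$. Let $(Z_k^*)$ be centered Gaussian with the same covariance as $(Z_k)$. For polynomials $P_k$ of degree at most three with bounded coefficients, we have

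$$s^{-1}\sum_S\{P_k(Z_k')-EP_k(Z_k^*)\}\to0\quad\text{in }L^2.\tag{A.8}$$

To prove this, take any sequence of pairs $(k,l)$ and a subsequence along which the covariance of $(Z_k,Z_l)$ converges. Lyapunov's theorem and the moment bounds in Step 1 show that the mixed moments of $(Z_k',Z_l')$ converge to the Gaussian ones. Thus moments of degree at most six differ from their Gaussian counterparts by $o(1)$, uniformly over pairs. Isserlis' formula gives

$$|\operatorname{Cov}(P_k(Z_k^*),P_l(Z_l^*))|\le K\|\operatorname{Cov}(Z_k,Z_l)\|,$$

since every contributing pairing links $k$ to $l$. By (A4), the average of the right side is $O(1/\kappa_n)$. This proves (A.8).

Now expand

$$\tilde L_kZ_k'=Z_k'\,(U_k^\top\Sigma_0^{-1}U_k)-2Z_k'U_k^\top\Sigma_0^{-1}U_0+Z_k'\,(U_0^\top\Sigma_0^{-1}U_0).$$

Odd Gaussian moments vanish and $U_0=O_p(1)$. By (A.8), the first and third terms therefore have averages $o_p(1)$. The Gaussian expectation corresponding to $Z_k'U_k^\top$ is $-D_k\Sigma_k$. Hence the middle term has average $2\Gamma_n\Sigma_0^{-1}U_0+o_p(1)$, which proves (A.7).

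**Step 6: Part (b).** By (A.6), (A.7) and Lemma A.4,

$$\hat h=-\Sigma D^\top V^{-1}\bar\xi+2\sqrt\tau\,J_n\Sigma_0^{-1}U_0+o_p(1).$$

Assumption (A4) gives $\|\operatorname{Cov}(\bar\xi,Z_0)\|\le K/\sqrt{\kappa_n}\to0$. By the Lindeberg theorem, the two terms converge jointly to independent normal vectors with covariances $\Sigma$ and $4\tau\Omega$. The expansion of $LR$ in Lemma A.4 gives its limit.

**Step 7: Part (c).** Use (A.2) with $\rho=C_n\sqrt n$. By (A.6) and the proof of Lemma A.4, conditions (L2) and (L3) hold in probability. By (A.7), $\sum|x_i(0)|^2=o_p(1)$ and

$$h^*:=-D^{-1}X(0)=2J_n\Sigma_0^{-1}U_0+o_p(1)\Rightarrow N(0,4\Omega).$$

Restrict to events of probability arbitrarily close to one on which (L2) and (L3) hold, $X(0)$ is bounded, and $\sum|x_i(0)|^2\le\varepsilon_n^4$. Here $\varepsilon_n\ge a_n/\sqrt n$ is a new sequence that decreases slowly to zero.

For large $n$, the continuous map $h\mapsto h-D^{-1}X(h)$ sends the closed unit ball about $h^*$ into itself. Brouwer's theorem gives a zero of $X$, so $\inf Q=0$.

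Fix $a>0$. By (L3), there is $c_a>0$ such that, for large $n$, $|X(h)|\ge c_a(1+|h|)$ whenever $|h-h^*|\ge a$. Apply Lemma A.1(i) with

$$v=K(\varepsilon_n+|h|/\sqrt n)\le K\varepsilon_n(1+|h|).$$

It gives $\inf_{|h-h^*|\ge a}Q(h)\ge c_a'\varepsilon_n^{-2}\to\infty$. Therefore $C_n\sqrt n(\hat\theta_{\rm Tetel}-\theta_0)=h^*+o_p(1)$.

Under $H_0$, the constraint is $Rh=0$. If $R\Omega R^\top\ne0$, the distance from $h^*$ to this subspace converges in law to an almost surely positive variable. Letting $a\downarrow0$ shows that $LR_{\rm Tetel}\to_p\infty$. ∎

### A.4. Proof of Theorem 2.2

Lemma A.4 also applies to the oracle. All the assertions therefore follow once we prove

$$n^{-1}\sum\bar e_i^2+n^{-1}\sum|\zeta_i|^2+|\bar\zeta|=o_p(1).\tag{A.9}$$

**Step 1: Reduction to a deterministic center.** The bound (A.3) uses only (A1) and (A2), and it gives $\sqrt n|\theta^\circ-\theta_0|=O_p(1)$. For each $A$, the number of grid points within $A/\sqrt n$ of $\theta_0$ is bounded. It is thus enough to prove (A.9) for every deterministic sequence $\theta^\circ=\theta_0+O(n^{-1/2})$. For such a sequence, $(\omega_{ik})_{k\in\mathcal N}$ is independent of subject $i$.

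Condition (2.3) implies $t_n\to\infty$, $B_n\to\infty$ and $|\psi_{ik}|\le t_n/\sqrt n\to0$. Put

$$r_{ik}=|\sqrt n\,\psi_{ik}-g_{ik}(\theta_0)|\le F_{ik}1\{F_{ik}>t_n\}+KF_{ik}/\sqrt n.$$

Then

$$\sqrt n\,Er_{ik}\le K\beta_n,\qquad Er_{ik}^2\le K(t_n^{2-q}+n^{-1})\to0.\tag{A.10}$$

We bound the contributions of $S$ and $T$ to (A.9) separately.

**Step 2: The contribution of $S$.** In this step, restrict the sums defining $\bar e_i$ and $\zeta_i$ to $S$. For $k\in S$, (A.10) gives $E|\Psi_{ik}|^2\le K\beta_n^2$. Hence $Ee_{ik}^2\le K\beta_n^2/B_n^2\to0$. Independence and Minkowski's inequality give $\max_iE\bar e_i^2\to0$.

If a family $(\alpha_k)$ is independent of subject $i$, then (A4) gives

$$E\Big|\frac{\sqrt{\kappa_n}}s\sum_S\alpha_kg_{ik}(\theta_0)\Big|^2\le K\max_kE\alpha_k^2.\tag{A.11}$$

In particular, $E|\zeta_i|^2\le K\beta_n^2/B_n^2$.

For the cross terms we use a leave-two-out argument, of a kind that appears in stability analyses of estimation without sample splitting [see Chen, Syrgkanis and Austern (2022) and Juergens (2026)]. For $j\ne i$, let $\zeta_i^{(j)}$ be $\zeta_i$ with subject $j$ also removed from the weights. It does not depend on subject $j$. Both $\zeta_j$ and $\zeta_j^{(i)}$ have conditional mean zero given all subjects other than $j$. The same statements hold with $i$ and $j$ interchanged. Therefore

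$$E\zeta_i^\top\zeta_j=E(\zeta_i-\zeta_i^{(j)})^\top(\zeta_j-\zeta_j^{(i)}).$$

Removing subject $j$ changes $\omega_{ik}$ by at most $F_{jk}/(B_n\sqrt n)$, and the change is independent of subject $i$. By (A.11) and the Cauchy–Schwarz inequality, $|E\zeta_i^\top\zeta_j|\le K/(nB_n^2)$. Consequently,

$$E|\bar\zeta|^2\le K(\beta_n^2+1)/B_n^2\to0.$$

**Step 3: The probability of a positive weight in $T$.** For $k\in T$, let $I_{ik}=1\{|\Psi_{ik}|\le3B_n\}$ and

$$v=\sqrt n\,V_k(\theta_0)^{-1}\mu_k(\theta_0)/\delta(k).$$

The variable $n^{-1/2}\sum_jv^\top g_{jk}(\theta_0)$ has mean $\delta(k)$ and variance one, and $|v|\le K$ by (A2).

By (A.10), $v^\top\Psi_{ik}$ has mean at least $\delta_n-K\beta_n$ and variance at most $1+o(1)$. Its centered summands are bounded by $Kt_n/\sqrt n$. If $I_{ik}=1$, it lies at least $\delta_n-KB_n=(1-o(1))\delta_n$ below its mean. Since $t_n\delta_n=o(\sqrt n)$, Bernstein's inequality gives, uniformly in $i$ and $k$,

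$$EI_{ik}\le\pi_n^*:=\exp\{-(1-o(1))\delta_n^2/2\}.$$

**Step 4: The contribution of $T$.** Let $\Psi_k=\sum_j\psi_{jk}$, $w_k=(1-|\Psi_k|/B_n)_+$ and $I_k=1\{|\Psi_k|\le2B_n\}$. For large $n$,

$$\omega_{ik}\le I_k\le I_{ik},\qquad|\omega_{ik}-w_k|\le I_k|\psi_{ik}|/B_n.$$

Put $W_k=I_k(1+n^{-1}\sum_iF_{ik}^2)$. Since $I_{ik}$ is independent of subject $i$, we have $EW_k\le K\pi_n^*$. Also,

$$\Big(n^{-1}\sum_i\omega_{ik}^2F_{ik}^2\Big)^{1/2}\le W_k.$$

Writing $\sum_i\omega_{ik}\psi_{ik}=w_k\Psi_k+\sum_i(\omega_{ik}-w_k)\psi_{ik}$ gives

$$\Big|n^{-1/2}\sum_i\omega_{ik}g_{ik}(\theta_0)\Big|\le B_nI_k+W_k/B_n+n^{-1/2}\sum_iI_{ik}r_{ik}.$$

By independence and (A.10), the right side has expectation at most $KB_n\pi_n^*$.

Sum over $T$ and use Minkowski's inequality. The contributions of $T$ to $(n^{-1}\sum\bar e_i^2)^{1/2}$, to $(n^{-1}\sum|\zeta_i|^2)^{1/2}$ and to $|\bar\zeta|$ each have expectation at most

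$$K\Lambda_nB_n\pi_n^*\le K\delta_n\exp\Big\{-\Big(\frac12-\frac1{2+\gamma}-o(1)\Big)\delta_n^2\Big\}\to0.$$

This proves (A.9). ∎

### A.5. Proof of Proposition 3.1

By sufficiency, it is enough to consider independent observations $X_k\sim N(h_k,1)$, where $h_k=\sqrt n\,\theta_k$. All the means used below are $o(\sqrt n)$, so they are admissible. Part (a) uses the classical sparse detection argument [compare Ingster (1997)]. Part (b) uses moment matching, as in Lepski, Nemirovski and Spokoiny (1999).

(a) Let $\delta^2=(2-\gamma)\log m$ and $h\in\{0,-1\}$. Under $P_h$, voxel $0$ and one uniformly chosen neighbor have mean $h$, and the other neighbors have mean $\delta$. Under $P_h'$, voxel $0$ has mean $h$ and all neighbors have mean $\delta$.

With $a=\delta-h$, the likelihood ratio $dP_h/dP_h'$ is

$$L=m^{-1}\sum_{k=1}^me^{aN_k-a^2/2},$$

where the $N_k$ are independent standard normal variables under $P_h'$. Choose $\nu\in(1,2]$ with $\nu(1-\gamma/2)<1$. The von Bahr–Esseen inequality gives

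$$E_{P_h'}|L-1|^\nu\le Km^{1-\nu}e^{\nu(\nu-1)a^2/2}\to0.$$

The laws $P_0'$ and $P_{-1}'$ differ only at voxel $0$. Thus the two error probabilities of any test between $P_0$ and $P_{-1}$ sum to at least $2\Phi(-1/2)-o(1)$.

Suppose that an estimator had the stated limit along all sequences. The convergence would then be uniform, and the test $\{\sqrt n\,\hat\theta<-1/2\}$ would have error sum tending to $2\Phi(-1/\sqrt2)<2\Phi(-1/2)$. This is a contradiction.

(b) Let $\delta^2=c_*\log m$, $t=m^{-1/4}$ and $J=\lfloor(\log m)/12\rfloor$. Let $\ell_0,\dots,\ell_J$ be the Lagrange polynomials for the nodes $x_j=\delta(1+j/J)$. For complex $|z|\le\delta$,

$$|\ell_j(z)|\le\frac{(3J)^J}{j!\,(J-j)!}.$$

These bounds sum to at most $(6e)^J$. Put $\nu_j=\ell_j(0)-\ell_j(-t)$. Then $\sum\nu_j=0$. Since $\log(6e)<3$, Schwarz's lemma gives

$$\sum_j|\nu_j|\le2t(6e)^J/\delta\to0.$$

Write $[x]$ for the unit mass at $x$. Add the same mass at $x_0$ to the negative and positive parts of $\sum\nu_j[x_j]$. This gives probability measures $G_0$ and $G_1$ on $[\delta,2\delta]$ with $G_1-G_0=\sum\nu_j[x_j]$. By interpolation,

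$$\Pi_0=\tfrac12([0]+G_0)\quad\text{and}\quad\Pi_1=\tfrac12([-t]+G_1)$$

have the same moments up to order $J$.

Let $\phi$ be the standard normal density and $f_a=\Pi_a*\phi$. We have $f_0\ge\phi/2$ and $\int\phi(y-x)\phi(y-x')/\phi(y)\,dy=e^{xx'}$. Hence

$$\int\frac{(f_1-f_0)^2}{f_0}\le2\sum_{j>J}\frac{\{\int x^j\,d(\Pi_1-\Pi_0)\}^2}{j!}\le8\sum_{j>J}\Big(\frac{4e\delta^2}j\Big)^j\le8\sum_{j>J}(48ec_*)^j.$$

If $48ec_*=e^{-24}$, this is at most $16m^{-2}$.

Consider two priors. Under the first, $h_0=0$ and the $m$ other means are drawn independently from $\Pi_0$. Under the second, $h_0=-t$ and they are drawn independently from $\Pi_1$. By the last bound and $t\to0$, the total variation distance between the resulting laws of the data tends to zero.

Under each prior, the image belongs to the stated class with probability tending to one. An estimator of $h_0$ with error less than $t/2$ identifies the prior. Its two probabilities of failing to achieve this error must therefore sum to at least $1-o(1)$, which proves the claim. ∎
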